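\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{{\bf E}\,}
\newcommand{\PP}{{\bf P}}
\newcommand{\R}{{\bf R}}
\newcommand{\T}{{\bf T}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\td}{\widetilde D}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\mes}{\operatorname{mes}}
\newcommand{\cqfd}{\hfill$\blacksquare$\medbreak}

\title{Two-sided Estimates for the Supremum of Random Dirichlet Polynomials with Almost Monotone or Sub-multiplicative Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the expected supremum over $t\in\R$ of $\sum_{n\le N}\e_nd(n)n^{-\s-it}$, where the $\e_n$ are independent random signs and $\s\ge0$. The only assumption on $d\ge 0$ is that, for some fixed $\eta>0$, it drops by at most a bounded factor when the exponent $b$ of one prime is lowered by at most $b^\eta$. The order is given by a variational formula in the coefficients. Under the hypotheses of Weber's theorem on sub-multiplicative weights alone ($0\le\s<1/2$), we sharpen his upper bound and give two-sided estimates. These match up to an additive term. For $\s>0$ they match up to constants once boundedly many one-variable terms are included.
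\end{abstract}

\section{Introduction}

Let $\e_1,\e_2,\ldots$ be independent random signs, each uniform on $\{-1,1\}$. For $N\ge2$ and non-negative coefficients $a=(a_n)_{n\le N}$, put
$$M(a)=\E\sup_{t\in\R}\Big|\sum_{n=1}^N\e_na_nn^{-it}\Big|.$$
We are mainly interested in $a_n=d(n)n^{-\s}$, where $d$ is an arithmetical weight. For $d\equiv1$ and $0\le\s<1/2$, Hal\'asz and Queff\'elec showed that $M(a)\asymp N^{1-\s}/\log N$ (see \cite{LW1} for references). Lifshits and Weber \cite{LW1,LW2} treated smooth integers and weights of moderate growth. Weber \cite{W} then considered the weights $d\ge0$ such that
\begin{equation}\label{weber}
d(nm)\le d(n)d(m)\ \text{ if }(n,m)=1,\qquad d(np)\le L\,d(n),\qquad d(p^b)\le C_1\lambda^b
\end{equation}
for all primes $p$ and all $n,m,b\ge 1$, where $L\ge1$ and $0<\lambda<\sqrt2$. Write
$$D_2(x)=\sum_{n\le x}d(n)^2,\qquad \td_2(N)^2=\max_{1\le x\le N}\frac{D_2(x)}x .$$
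Let $\mathcal P=\{p\le N:d(p)>0\}$, which we assume non-empty, and put $y=\max\mathcal P$ and $\tau_d=\pi(y)$. The main result of \cite{W} is the following.

\begin{thm}[Weber]\label{tW}
Under \eqref{weber}, for $0\le\s<1/2$ and $a_n=d(n)n^{-\s}$,
$$M(a)\le C_{\s,d}\,\td_2(N)N^{1/2-\s}\times
\begin{cases}
(\tau_d/\log N)^{1/2}&\text{if }\tau_d\ge N_2,\\
(N\log\log N)^{1/4}(\log N)^{-3/4}&\text{if }N_1\le\tau_d\le N_2,\\
(\tau_d\log\log\tau_d/\log\tau_d)^{1/2}&\text{if }\tau_d\le N_1,
\end{cases}$$
where $N_1^2=N/(\log N\log\log N)$ and $N_2^2=N\log\log N/\log N$.
\end{thm}

This estimate is one-sided, and it uses only the two characteristics $\td_2(N)$ and $\tau_d$ of the weight. Our purpose is to find the true order of $M(a)$ for each individual weight. The theorem of Marcus and Pisier, recalled in \eqref{MP}, expresses this order through the measure of certain level sets in a torus of dimension $\pi(N)$. The problem is to evaluate that expression in terms of the coefficients, with no loss depending on the dimension.

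We need two functionals. Let $v_p(n)$ be the exponent of $p$ in $n$; from now on $p$ runs over the primes up to $N$. An \emph{allocation} is a family $\xi_{p,i}(n)$, with $i\ge1$ and $n\le N$, such that
\begin{equation}\label{alloc}
0\le\xi_{p,i}(n)\le2^{-i}v_p(n),\qquad\sum_{p,i}\xi_{p,i}(n)\le1 .
\end{equation}
Thus each integer shares out its mass $a_n^2$ among its prime divisors, at several scales $i$. Define
$$B(a)=\max_\xi\ \sum_p\sum_{i\ge1}\Big(\sum_{n\le N}\xi_{p,i}(n)\,a_n^2\Big)^{1/2}.$$
The maximum exists by compactness and dominated convergence. We write $B_0(a)$ for the same quantity with $v_p(n)$ replaced by $\min(1,v_p(n))$ in \eqref{alloc}.

Next, for a family $k=(k_p)$ of non-negative integers, put $|k|=\sum_pk_p$ and
$$\Delta(k)=\Big\{n\le N:\ \sum_p2^{-k_p}v_p(n)<1\Big\}.$$
Define
$$T(h)=\min_{|k|\le h}\sum_{n\notin\Delta(k)}a_n^2,\qquad S(a)=\int_0^\infty\Big(\frac{T(h)}h\Big)^{1/2}dh .$$

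Finally, for $0\le\eta\le1/2$ and $L\ge1$, consider the condition
\begin{equation}\tag{A$_\eta$}
a_n\le L\,a_{n/p^i}\qquad\text{whenever }p\mid n\text{ and }1\le i\le v_p(n)^\eta .
\end{equation}
If $d$ satisfies it, so does $d(n)n^{-\s}$ for every $\s\ge0$. Condition (A$_0$) is the middle one in \eqref{weber}. Our main result requires no multiplicative structure.

\begin{thm}\label{t1}
There is an absolute constant $C$ with the following properties.

\noindent a) For all non-negative coefficients, $M(a)\le a_1+CS(a)$ and $S(a)\le2B(a)$.

\noindent b) If {\rm(A$_\eta$)} holds with $0<\eta\le1/2$, then $a_1+B(a)\le CL\eta^{-1/2}M(a)$. Hence
$$M(a)\asymp a_1+B(a)\asymp a_1+S(a),$$
with constants depending on $L$ and $\eta$ only.

\noindent c) If {\rm(A$_0$)} holds, then $a_1+B_0(a)\le CL\,M(a)$.
\end{thm}

In case b), every allocation gives a lower bound and every sequence of sets $\Delta(k)$ gives an upper bound, and the best choices agree. The allocation $\xi_{p,1}(p)=1/2$ produces Bohr's sum $\sum_pa_p$. Taking $\xi_{p,1}(n)=1/2$ for $p$ the largest prime factor of $n$ recovers the lower bound of \cite[Proposition 3.2]{LW1}. When only powers of one prime occur, $S(a)$ is the classical expression of Salem and Zygmund \cite{SZ}, which is known to characterize uniform convergence for monotone coefficients (see Marcus \cite{Ma}). Theorem \ref{t1} is a version of this for any number of variables, with constants independent of that number.

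\medskip
For the weights of Theorem \ref{tW}, with no further assumption, we obtain the next result. If $Q$ is a set of primes, let $n_Q=\prod_{p\in Q}p^{v_p(n)}$, and define coefficients $a^Q$ by
$$a^Q_m=\Big(\sum_{n\le N,\ n_Q=m}a_n^2\Big)^{1/2}.$$

\begin{thm}\label{t2}
Assume \eqref{weber}, and let $0\le\s<1/2$, $a_n=d(n)n^{-\s}$ and $\tau=\#\mathcal P$. There are positive constants $c,C$, depending only on $\s,L,C_1,\lambda,d(1)$, such that the following holds with
$$R=\td_2(N)\,N^{1/2-\s}\exp\Big(-c\,\frac{\log N}{\log y}\Big).$$
a) We have
$$M(a)\le C\min\Big\{R\Big(\frac\tau{\log2\tau}\Big)^{1/2},\ \frac{N^{1-\s}}{\log N}\Big\}.$$
b) We have $\ C^{-1}(a_1+B_0(a))\le M(a)\le C(B_0(a)+R)$.

\smallskip\noindent c) Let $\s>0$, $p_0=\max(2,L^{1/\s})$ and $Q=\{p:p>p_0\}$. Then
$$C^{-1}M(a)\le B(a^Q)+\sum_{p\le p_0}M(a^{\{p\}})\le CM(a).$$
\end{thm}

Since $\tau\le\tau_d$, part a) contains all three cases of Theorem \ref{tW}. For $\tau_d\le N_1$ it gains a factor of order at least $(\log\log\tau_d)^{1/2}\exp(c\log N/\log y)$. For $\tau_d=\pi(N)$ it removes the factor $\td_2(N)$. By the lower bound in \cite[Theorem 1.1]{LW1}, it is attained for some weight whenever $N^\delta\le\tau\le\pi(N)$, with $\delta>0$ fixed.

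In b), note that $a_1+\sqrt2B_0(a)\ge\|a\|_2$, by the second allocation above. Hence $M(a)\asymp a_1+B_0(a)$ as soon as $D_2(N)\asymp N\td_2(N)^2$. In c), each $M(a^{\{p\}})$ is the expected maximum of a random trigonometric polynomial in one variable, of degree at most $\log_2N$. By \cite{SZ} it lies between $\|a\|_2$ and $C\|a\|_2(\log\log3N)^{1/2}$.

\medskip
{\it Example 1.} If $b-\sqrt b\le b'\le b$, then $b+1\le2(b'+1)$. So the divisor function satisfies (A$_{1/2}$) with $L=2$. The same is true of the truncated divisor function $d_X(n)=\#\{l\le X:l\mid n\}$ considered in \cite{W}. Indeed, for $p\nmid m$, the terms of $d_X(p^bm)=\sum_{j=0}^bd_{X/p^j}(m)$ do not increase with $j$, so that $d_X(p^bm)/(b+1)$ does not increase with $b$. Theorem \ref{t1} therefore gives the exact order uniformly in $X$, $N$ and $\s\ge0$. It also applies to $\lambda^{\omega(n)}$ for any $\lambda>0$, where $\omega(n)$ is the number of prime divisors of $n$, and to finite products of all these weights.

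\medskip
{\it Example 2.} The indicator of any set closed under taking divisors satisfies (A$_{1/2}$) with $L=1$. This includes the integers coprime to a given $K$, which are studied in \cite{W} for special $K$. We get the exact order, with absolute constants, for all $K$, $N$ and $\s\ge0$.

\medskip
When the exponents $v_p$ are weakly correlated, the maximum defining $B(a)$ can be evaluated. Assume $a\ne0$ and put
$$V=\sum_na_n^2,\qquad w_p=\sum_nv_p(n)a_n^2,\qquad
F(a)=\inf_{x>0}\Big\{\frac Vx+x\sum_p\log\Big(1+\frac{\sqrt{w_p}}x\Big)\Big\}.$$

\begin{thm}\label{t3}
We always have $M(a)\le a_1+CF(a)$, with $C$ absolute. Suppose that {\rm(A$_\eta$)} holds with $\eta>0$, and that for all primes $p,q$
\begin{equation}\label{corr}
\sum_nv_p(n)v_q(n)a_n^2\le L'\Big(\frac{w_pw_q}V+{\bf1}_{p=q}\,w_p\Big).
\end{equation}
Then $M(a)\asymp a_1+F(a)$, with constants depending on $L,L',\eta$ only.
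\end{thm}

{\it Example 3.} Let $N\ge2$ be any integer, with $V$ divisors and $\omega$ prime divisors. We check at the end of Section 5 that
\begin{equation}\label{div}
\E\sup_{t\in\R}\Big|\sum_{n\mid N}\e_nn^{-it}\Big|\asymp\big(V(\log V+\omega\log\omega)\big)^{1/2}.
\end{equation}

\begin{rem}\rm
When $\s=0$ and only \eqref{weber} is assumed, we do not obtain the exact order for every weight, and neither $B_0$ nor $B$ can give it. Take $N=2^b$ and $d$ supported on the powers of $2$. If $d(2^j)=1$, then $M(a)\asymp(b\log b)^{1/2}$ by \eqref{div}, while $B_0(a)\asymp b^{1/2}$. If $d(2^j)=\lambda^j$ with $1<\lambda<\sqrt2$, then $M(a)\asymp\lambda^b$. But the allocation $\xi_{2,i}(N)=1/r$ for $i\le r=\lfloor\log_2b\rfloor$ gives $B(a)\ge\lambda^b\sqrt r$. So $R$ cannot be omitted in Theorem \ref{t2}\,b), and $\eta>0$ is needed in Theorem \ref{t1}\,b).
\end{rem}

The main work is the lower bound in Theorem \ref{t1}. The Marcus--Pisier theorem reduces it to estimating the return probability of a random walk on $\Z^{\pi(N)}$. After a small set of steps is discarded, this probability controls the Shannon entropy of the walk. The chain rule for entropy then lets us treat the primes one at a time, which is why the dimension does not enter the constants.

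\section{Intermediate results.}

Let $\nu=\pi(N)$, $\T=\R/\Z$, $e(x)=e^{2i\pi x}$ and $\alpha(n)=(v_p(n))_{p\le N}\in\Z^\nu$. By Bohr's classical application of Kronecker's theorem,
$$M(a)=\E\sup_{z\in\T^\nu}\Big|\sum_n\e_na_ne(\langle\alpha(n),z\rangle)\Big|.$$
Let $\mes$ denote the Haar probability measure on $\T^\nu$, and put
$$\psi_a(z)=\sum_na_n^2\big(1-\cos2\pi\langle\alpha(n),z\rangle\big),\qquad
\mathcal I(a)=\int_0^\infty\Big(\log\frac1{\mes\{\psi_a\le x^2\}}\Big)^{1/2}dx.$$
The theorem of Marcus and Pisier (\cite{MP}; see also \cite[Chapter 7]{Ta}), which rests on the Dudley--Fernique theorem, states that
\begin{equation}\label{MP}
C^{-1}\big(\|a\|_2+\mathcal I(a)\big)\le M(a)\le C\big(\|a\|_2+\mathcal I(a)\big).
\end{equation}
It holds on every compact Abelian group with the same absolute constant $C$.

\begin{lem}\label{leg}
Let $U:[0,\infty)\to[0,\infty)$ be non-increasing, and put $\widetilde U(t)=\inf_{h\ge0}(h+tU(h))$. Then
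$$2\int_0^\infty\Big(\frac{U(h)}h\Big)^{1/2}dh\le\int_0^\infty\widetilde U(t)\frac{dt}{t^{3/2}}\le4\int_0^\infty\Big(\frac{U(h)}h\Big)^{1/2}dh.$$
\end{lem}

{\it Proof.} Let $h_t$ be the length of the interval $\{h>0:h<tU(h)\}$. We have $tU(h)\ge h_t$ for $h<h_t$, and $tU(h)\le h$ for $h>h_t$. Hence $h_t\le\widetilde U(t)\le2h_t$. By Fubini's theorem, $\int_0^\infty h_tt^{-3/2}dt=2\int_0^\infty(U(h)/h)^{1/2}dh$. \cqfd

The next lemma links allocations to the sets $\Delta(k)$. The exchange argument in its proof is familiar from the theory of polymatroids \cite{F}. Put
$$G(t)=\min_k\Big\{|k|+t\sum_na_n^2\min\Big(1,\sum_p2^{-k_p}v_p(n)\Big)\Big\},$$
and define $G_0$ in the same way with $\min(1,v_p(n))$ in place of $v_p(n)$.

\begin{lem}\label{dual}
We have $\int_0^\infty G(t)t^{-3/2}dt=4B(a)$ and $\int_0^\infty G_0(t)t^{-3/2}dt=4B_0(a)$.
\end{lem}

{\it Proof.} The two proofs are identical, and we give the first. For an allocation $\xi$, put $x_{p,i}=\sum_n\xi_{p,i}(n)a_n^2$. Given $k$, bound $\min(1,tx_{p,i})$ by $1$ if $i\le k_p$, and by $tx_{p,i}$ otherwise. By \eqref{alloc}, this yields
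\begin{equation}\label{weak}
\sum_{p,i}\min(1,tx_{p,i})\le G(t).
\end{equation}
As $\int_0^\infty\min(1,tx)t^{-3/2}dt=4\sqrt x$, it suffices to show that equality holds in \eqref{weak} when $\xi$ is a maximizer.

Fix $t$, and let $E$ be the finite set of pairs with $tx_{p,i}>1$. We claim that, if $a_n>0$,
\begin{equation}\label{sat}
\sum_{(p,i)\notin E}\xi_{p,i}(n)=\min\Big(1,\sum_{(p,i)\notin E}2^{-i}v_p(n)\Big).
\end{equation}
Otherwise $\xi_{p,i}(n)<2^{-i}v_p(n)$ for some $(p,i)\notin E$. Moreover, either the second constraint in \eqref{alloc} is strict, or $\xi_{p',i'}(n)>0$ for some $(p',i')\in E$. In the first case we can increase $\xi_{p,i}(n)$. In the second we can move a small amount from $\xi_{p',i'}(n)$ to $\xi_{p,i}(n)$, and this increases $\sqrt{x_{p,i}}+\sqrt{x_{p',i'}}$ because $x_{p,i}<x_{p',i'}$. Both contradict maximality.

Now take $k_p=\#\{i:(p,i)\in E\}$. Then $|k|=\#E$ and $\sum_{i:(p,i)\notin E}2^{-i}\ge2^{-k_p}$. So \eqref{sat} gives the reverse of \eqref{weak}. \cqfd

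Let $\mu$ be a finitely supported positive measure on $\Z^\nu$. Take a Poisson point process $(\alpha_\ell)$ of intensity $\mu$ and independent random signs $s_\ell$, and set
$$X_\mu=\sum_\ell s_\ell\alpha_\ell,\qquad H(\mu)=-\log\PP\{X_\mu=0\}.$$
The characteristic function of $X_\mu$ is $e^{-\psi}$, where $\psi(z)=\int(1-\cos2\pi\langle\alpha,z\rangle)\,d\mu(\alpha)$. We write $\Ent$ for Shannon entropy.

\begin{lem}\label{ent}
There is a set $\Lambda\subset\Z^\nu$ such that $\mu(\Lambda^c)\le2H(\mu)$ and $\Ent(X_{\mu|_\Lambda})\le3H(\mu)$.
\end{lem}

{\it Proof.} Put $H=H(\mu)$ and
$$f(x)=\PP\{X_\mu=x\}=\int_{\T^\nu}e(\langle x,z\rangle)e^{-\psi(z)}dz.$$
This function is even, and $0\le f\le f(0)=e^{-H}$. We shall use the inequality
\begin{equation}\label{RS}
f(x)^2f(x')^2\le f(0)^2f(x+x')f(x-x').
\end{equation}
It is due to Regev and Stephens-Davidowitz \cite{RS} for Gaussian sums on lattices, and was carried over to walks on finite Abelian groups by Price \cite{P}. Here is a proof by Ginibre's duplication of variables \cite{G}. The kernel
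$$\mathcal K(z,z')=e^{-\psi(z+z')-\psi(z-z')}
=e^{-2\mu(\Z^\nu)}\exp\Big(2\int\cos2\pi\langle\alpha,z\rangle\cos2\pi\langle\alpha,z'\rangle\,d\mu(\alpha)\Big)$$
is positive semi-definite, as one sees by expanding the exponential. Hence so is
$$A(x,x')=\iint e(\langle x,z\rangle-\langle x',z'\rangle)\,\mathcal K(z,z')\,dz\,dz'.$$
The map $(z,z')\mapsto(z+z',z-z')$ is a surjective endomorphism of $\T^{2\nu}$, so it preserves Haar measure. It follows that $A(x,x)=f(0)f(x)$ and $A(x+x',x'-x)=f(x)f(x')$. The Cauchy--Schwarz inequality for $A$ gives \eqref{RS}.

Let $g=f/f(0)$ and $\varphi=-\log g\in[0,\infty]$. The function $e^{H-\psi}$ is a probability density on $\T^\nu$, so $\int(H-\psi)e^{H-\psi}\ge0$ by Jensen's inequality. Therefore
$$\int(1-g)\,d\mu=\int_{\T^\nu}\psi\,e^{H-\psi}\le H.$$
We take for $\Lambda$ the large spectrum $\{g\ge1/2\}$; a similar splitting of characters is used in \cite[Chapter 7]{Ta}. Then $\mu(\Lambda^c)\le2H$. Since $\varphi\le2(1-g)$ on $\Lambda$, we also have $\int_\Lambda\varphi\,d\mu\le2H$.

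By \eqref{RS}, $\frac12(\varphi(x+\alpha)+\varphi(x-\alpha))\le\varphi(x)+\varphi(\alpha)$. By induction, the average of $\varphi(\sum s_\ell\alpha_\ell)$ over the signs is at most $\sum\varphi(\alpha_\ell)$. Thus $Y=X_{\mu|_\Lambda}$ satisfies $\E\varphi(Y)\le\int_\Lambda\varphi\,d\mu\le2H$. As $f$ is a probability distribution and relative entropy is non-negative,
$$\Ent(Y)\le\E\big(-\log f(Y)\big)=H+\E\varphi(Y)\le3H.$$
\cqfd

\section{Proof of Theorem \ref{t1}.}

\noindent{\it Proof of the upper bound.} We follow the method of Salem and Zygmund. Let $W\subset\Delta(k)$, with $|k|\le h$ and $h\ge1$, and let $P(z)=\sum_{n\in W}\e_na_ne(\langle\alpha(n),z\rangle)$. Only the variables $z_p$ with $k_p\ge1$ occur in $P$. In these variables, consider the grid $z_p\in2^{-k_p-3}\Z$, which has at most $2^{4h}$ points.

Every point can be written as $z+\zeta$, with $z$ in the grid and $|\zeta_p|\le2^{-k_p-4}$. The function $s\mapsto P(z+s\zeta)$ is bounded on $\R$ by $\|P\|_\infty$. Its frequencies satisfy $2\pi|\langle\alpha(n),\zeta\rangle|\le\pi/8<1/2$. By Bernstein's inequality, $|P(z+\zeta)-P(z)|\le\frac12\|P\|_\infty$. So $\|P\|_\infty$ is at most twice the maximum of $|P|$ on the grid. The usual bound for a maximum of subgaussian variables gives
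\begin{equation}\label{grid}
\E\|P\|_\infty\le Ch^{1/2}\Big(\sum_{n\in W}a_n^2\Big)^{1/2}.
\end{equation}

For $l\ge-1$, let $\Delta_l$ be a set $\Delta(k)$ realizing $T(2^l)$. Then $\Delta_{-1}=\{1\}$, and $\Delta_l$ contains the support of $a$ for large $l$. We apply \eqref{grid} to $W=\Delta_l\setminus\bigcup_{j<l}\Delta_j$ for each $l\ge0$. As $T$ is non-increasing, we get
$$M(a)\le a_1+C\sum_{l\ge0}2^{l/2}T(2^{l-1})^{1/2}\le a_1+C'S(a).$$
Finally, $\widetilde T\le G$ by the definitions. Lemmas \ref{leg} and \ref{dual} give $2S(a)\le4B(a)$, which proves a).

\medskip
\noindent{\it Proof of the lower bound.} We use the convention $0^\eta=0$, also when $\eta=0$. Let $e_1,\ldots,e_\nu$ be the standard basis of $\Z^\nu$.

\begin{prop}\label{key}
Let $0\le\eta\le1/2$ and $L\ge1$. Let $\mu$ be a finitely supported measure on $\{0,1,\ldots\}^\nu$ such that $\mu\{\alpha\}\le L^2\mu\{\alpha-ie_j\}$ whenever $1\le i\le\alpha_j^\eta$. Then there are integers $k_j\ge0$ such that, with $C$ absolute,
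$$\sum_{j=1}^\nu k_j+\frac1{L^2}\int\min\Big(1,\sum_{j=1}^\nu2^{-k_j}\alpha_j^\eta\Big)d\mu(\alpha)\le CH(\mu).$$
\end{prop}

{\it Proof.} Put $H=H(\mu)$, take $\Lambda$ from Lemma \ref{ent}, and let $Y=X_{\mu|_\Lambda}$. The measure $\mu|_\Lambda$ need not inherit the monotonicity of $\mu$. The first step shows that enough of it survives outside a small set.

\smallskip
{\bf Step 1. The exceptional set.} For $b\ge1$, let $I_b$ be the set of integers in $[b-b^\eta,b]$. Then $|I_b|\ge\max(2,b^\eta)$. For each integer $c\ge0$,
\begin{equation}\label{overlap}
\sum_{b\ge1:\ c\in I_b}\frac1{|I_b|}\le3 .
\end{equation}
Indeed, let $b_1$ be the largest $b$ in the sum. All the values of $b$ lie in $I_{b_1}$, so there are at most $2b_1^\eta$ of them. Each satisfies $b\ge\max(1,b_1-\lfloor\sqrt{b_1}\rfloor)\ge b_1/2$, whence $|I_b|\ge b_1^\eta/\sqrt2$.

A \emph{word} is a sequence $\beta$ of at most $\nu$ non-negative integers, and $\beta b$ denotes $\beta$ followed by $b$. Let $[\beta]$ be the set of $\alpha$ which begin with $\beta$. Put $m(\beta)=\mu([\beta])$ and $m'(\beta)=\mu([\beta]\cap\Lambda)$. Summing the hypothesis over the remaining coordinates gives
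\begin{equation}\label{mono}
m(\beta b)\le L^2m(\beta c)\qquad(b\ge1,\ c\in I_b).
\end{equation}
Call $\beta b$ \emph{poor} if $m'(\beta b)<m(\beta b)/2$. Call it \emph{bad} if it is poor, or if $b\ge1$ and $\beta c$ is poor for more than a quarter of the $c\in I_b$. In the latter case, by \eqref{mono},
$$m(\beta b)\le\frac{4L^2}{|I_b|}\sum_{c\in I_b:\ \beta c\text{ poor}}m(\beta c).$$
For fixed $\beta$, we deduce from \eqref{overlap} that
$$\sum_{b:\ \beta b\text{ bad}}m(\beta b)\le13L^2\sum_{c:\ \beta c\text{ poor}}m(\beta c)\le26L^2\sum_{b:\ \beta b\text{ bad}}\mu([\beta b]\setminus\Lambda).$$
Let $\mathcal B$ be the set of $\alpha$ having a bad initial segment. Sum the last inequality over all words $\beta$ of length less than $\nu$, including the empty one, none of whose initial segments ($\beta$ included) is bad. The sets $[\beta b]$ which occur form a partition of $\mathcal B$. Hence
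\begin{equation}\label{bad}
\mu(\mathcal B)\le26L^2\mu(\Lambda^c)\le52L^2H.
\end{equation}

{\bf Step 2. The entropy of one coordinate.} Fix $j\le\nu$. Let $\mathcal G_j$ be the set of words $\beta b$ of length $j$ which are not bad and have $b\ge1$. For such a word, put
$$J_{\beta b}=\{c\in I_b:\ \beta c\text{ is not poor}\}.$$
Then $|J_{\beta b}|\ge\frac34|I_b|$. Consequently $|J_{\beta b}|\ge2$ and $b^\eta\le|J_{\beta b}|^2$. With $\kappa=1/(8L^2)$, define a measure on the words of length $j$ by
$$\mu_1(\beta c)=\kappa\sum_{b:\ \beta b\in\mathcal G_j,\ c\in J_{\beta b}}\frac{m(\beta b)}{|J_{\beta b}|}.$$
It vanishes on poor words. On the others, \eqref{overlap} and \eqref{mono} give $\mu_1(\beta c)\le4\kappa L^2m(\beta c)\le m'(\beta c)$. So $\mu_2=m'-\mu_1$ is a positive measure on the words of length $j$.

On these words, $m'$ is the projection of $\mu|_\Lambda$. By the superposition and marking properties of Poisson processes, we may therefore realize $(Y_1,\ldots,Y_j)$ as
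$$X_{\mu_2}+\sum_{\ell=1}^{\mathcal N}s_\ell\,(\beta_\ell,c_\ell).$$
Here the two terms are independent, and $(\beta_\ell b_\ell)_{\ell\le\mathcal N}$ is a Poisson process on $\mathcal G_j$ of intensity $\kappa m$. Given this process, the signs $s_\ell$ and the integers $c_\ell$ are all independent, and $c_\ell$ is uniform on $J_\ell=J_{\beta_\ell b_\ell}$. Put
$$Z_j=\sum_{\ell\le\mathcal N}b_\ell^\eta,\qquad E_j=\E\log(1+Z_j).$$

Let $\mathcal F$ be generated by $X_{\mu_2}$, the points $\beta_\ell b_\ell$ and the signs. Then $Y_1,\ldots,Y_{j-1}$ are $\mathcal F$-measurable, and given $\mathcal F$, $Y_j$ is a translate of $\sum s_\ell c_\ell$. Let $\varrho$ be the largest atom of this conditional law. Clearly $\varrho\le1/|J_\ell|$ for each $\ell$. Further, the uniform law on $J_\ell$ is a mixture of uniform laws on two-point sets. So Erd\H os's form of the Littlewood--Offord inequality \cite{E} gives
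$$\varrho\le2^{-\mathcal N}\binom{\mathcal N}{\lfloor\mathcal N/2\rfloor}\le(1+\mathcal N)^{-1/2}.$$
If $\mathcal N\ge1$, it follows that $1+Z_j\le(1+\mathcal N)\max_\ell|J_\ell|^2\le\varrho^{-4}$. The bound $1+Z_j\le\varrho^{-4}$ is trivial if $\mathcal N=0$. Hence
$$\Ent(Y_j\mid Y_1,\ldots,Y_{j-1})\ge\Ent(Y_j\mid\mathcal F)\ge\E\log\frac1\varrho\ge\frac{E_j}4.$$
By the chain rule and Lemma \ref{ent},
\begin{equation}\label{sumE}
\sum_{j=1}^\nu E_j\le4\Ent(Y)\le12H.
\end{equation}

{\bf Step 3. The choice of $k_j$.} For $r\ge1$, put
$$\Phi_j(r)=\kappa\sum_{\beta b\in\mathcal G_j}m(\beta b)\min(1,b^\eta/r).$$
Let $k_j$ be the least non-negative integer with $\Phi_j(2^{k_j})\le4$. We use twice the inequality $1-e^{-x}\ge\frac12\min(1,x)$. First, $\mathcal N$ has mean $\Phi_j(1)$, and so
$$E_j\ge\PP\{\mathcal N\ge1\}\log2\ge\frac{\log2}2\min(1,\Phi_j(1))\ge\frac{\Phi_j(2^{k_j})}{12}.$$
Next, suppose that $k_j\ge1$ and let $r=2^{k_j-1}$. By the exponential formula for Poisson processes, $\E e^{-Z_j/r}\le e^{-\Phi_j(r)/2}\le e^{-2}$. Thus $\PP\{Z_j<r\}\le e^{-1}$. As $1+r\ge2^{k_j/2}$, we get
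$$E_j\ge(1-e^{-1})\log(1+r)\ge k_j/5 .$$
By \eqref{sumE}, $\sum_jk_j\le60H$ and $\sum_j\Phi_j(2^{k_j})\le144H$.

Finally, if $\alpha\notin\mathcal B$ and $\alpha_j\ge1$, then $(\alpha_1,\ldots,\alpha_j)\in\mathcal G_j$. Therefore, by \eqref{bad},
$$\int\min\Big(1,\sum_j2^{-k_j}\alpha_j^\eta\Big)d\mu\le\mu(\mathcal B)+\frac1\kappa\sum_j\Phi_j(2^{k_j})\le CL^2H.$$
This proves the proposition. \cqfd

We now prove b) and c). For $t>0$, let $\mu_t$ give mass $ta_n^2$ to $\alpha(n)$. Then $H(\mu_t)=-\log\int e^{-t\psi_a}$. Put
$$U(h)=\min\big\{x\ge0:\ \mes\{\psi_a\le x\}\ge e^{-h}\big\}.$$
We have $H(\mu_t)\le h+tU(h)$ for every $h\ge0$. By Fubini's theorem, $\int_0^\infty(U(h)/h)^{1/2}dh=2\mathcal I(a)$. So Lemma \ref{leg} and \eqref{MP} give
\begin{equation}\label{intH}
\int_0^\infty H(\mu_t)\frac{dt}{t^{3/2}}\le8\,\mathcal I(a)\le CM(a).
\end{equation}
Under (A$_\eta$), Proposition \ref{key} applies to $\mu_t$ and provides a family $k=(k_p)$ depending on $t$.

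Let $\eta>0$ and $q=\lceil1/\eta\rceil$. If $\sum_p2^{-k_p}v_p(n)^\eta<1$, then for each $p$
$$2^{-qk_p}v_p(n)\le\big(2^{-k_p}v_p(n)^\eta\big)^q\le2^{-k_p}v_p(n)^\eta .$$
Using the family $qk$ in the definition of $G$, we obtain $G(qt/L^2)\le CqH(\mu_t)$. Integrate against $t^{-3/2}dt$. By Lemma \ref{dual} and \eqref{intH},
$$\frac{\sqrt q}L\,B(a)\le Cq\,M(a).$$
Since $a_1\le\|a\|_2\le M(a)$, this proves b). If $\eta=0$, the proposition gives directly $G_0(t/L^2)\le CH(\mu_t)$, and c) follows in the same way. \cqfd

\section{Proof of Theorem \ref{t2}.}

In this section constants may depend on $\s,L,C_1,\lambda,d(1)$. By \eqref{weber}, if $n\le N$ and $d(n)>0$, then all prime factors of $n$ belong to $\mathcal P$. Moreover,
\begin{equation}\label{pb}
d(p^bm)\le C_1\lambda^bd(m)\qquad(p\nmid m).
\end{equation}
Recall that $w_p=\sum_nv_p(n)a_n^2$, and let $w_p'$ be the same sum restricted to $p^3\mid n$. We have
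\begin{equation}\label{Bw}
B(a)\le3\sum_{p\in\mathcal P}\sqrt{w_p},\qquad B(a)\le\sqrt2\,B_0(a)+3\sum_p\sqrt{w_p'}.
\end{equation}
The first inequality follows from \eqref{alloc}, since $\sum_i2^{-i/2}<3$. For the second, split $\xi_{p,i}(n)$ according to whether $v_p(n)\le2$ or not. Half of the first part is admissible for $B_0$, and the second part is bounded as before.

Fix $\theta_0\in(2/3,1)$ with $\theta_0>2\s$ and $2^{\theta_0}>\lambda^2$. For $\theta_0\le\theta\le3/2$, put $\Gamma_\theta=\max_{1\le x\le N}D_2(x)x^{-\theta}$. Partial summation gives $\sum_{m\le x}a_m^2\le C\Gamma_\theta x^{\theta-2\s}$ for $x\le N$. Hence, by \eqref{pb},
\begin{equation}\label{wp}
w_p\le C\Gamma_\theta N^{\theta-2\s}\sum_{b\ge1}b\Big(\frac{\lambda^2}{p^\theta}\Big)^b\le\frac{C\Gamma_\theta N^{\theta-2\s}}{p^\theta},
\qquad w_p'\le\frac{C\Gamma_\theta N^{\theta-2\s}}{p^{3\theta}}.
\end{equation}

\noindent{\it Proof of a) and b).} First take $\theta=3/2$. By \eqref{weber}, the series $\sum_{n\ge2}d(n)^2n^{-3/2}$ is dominated by a convergent Euler product, so $\Gamma_{3/2}\le C$. Theorem \ref{t1}\,a), \eqref{Bw}, \eqref{wp} and Chebyshev's estimates give
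$$M(a)\le d(1)+CN^{3/4-\s}\sum_{p\le N}p^{-3/4}\le C\frac{N^{1-\s}}{\log N}.$$

Now take $\theta=1-2c/\log y$, where $2c=(1-\theta_0)\log2$. Then $\theta\ge\theta_0$, $R=\td_2(N)N^{\theta/2-\s}$, and $p^{-\theta}\le C/p$ for $p\le y$. Let $x$ realize the maximum $\Gamma_\theta$. Writing $\log n=\sum_pv_p(n)\log p$ and using \eqref{pb}, we get
\begin{align*}
\Gamma_\theta x^\theta\log x&=\sum_{n\le x}d(n)^2\log n+\int_1^xD_2(u)\frac{du}u\\
&\le C\Gamma_\theta x^\theta\Big(\sum_{p\le y}\frac{\log p}{p^\theta}+1\Big)\le C\Gamma_\theta x^\theta\log y.
\end{align*}
So $\log x\le C\log y$, and $\Gamma_\theta\le\td_2(N)^2x^{1-\theta}\le C\td_2(N)^2$. Thus \eqref{wp} gives
$$w_p\le CR^2/p,\qquad w_p'\le CR^2p^{-3\theta_0}.$$
We also have $a_1\le\td_2(N)\le R$. Since the $j$-th prime is of order $j\log2j$,
$$\sum_{p\in\mathcal P}p^{-1/2}\le C\Big(\frac\tau{\log2\tau}\Big)^{1/2}.$$
Part a) now follows from Theorem \ref{t1}\,a) and the first inequality in \eqref{Bw}. As $3\theta_0/2>1$, the second inequality in \eqref{Bw} gives the upper bound in b). The lower bound is Theorem \ref{t1}\,c).

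\medskip
\noindent{\it Proof of c).} Let $Q_1,\ldots,Q_r$ be a partition of the primes up to $N$. Let $z^{(l)}$ be obtained from $z$ by setting the coordinates outside $Q_l$ equal to $0$. Then $\psi_{a^{Q_l}}(z)=\psi_a(z^{(l)})$ and $\|a^{Q_l}\|_2=\|a\|_2$. The function $\sqrt{\psi_a}$ is even and subadditive. Hence
$$\mes\{\psi_a\le r^2x^2\}\ge\prod_{l=1}^r\mes\{\psi_{a^{Q_l}}\le x^2\},\qquad
\mes\{\psi_a\le x^2\}\le\mes\{\psi_{a^{Q_l}}\le4x^2\}.$$
The first inequality uses $z=\sum_lz^{(l)}$ and the independence of the $z^{(l)}$. For the second, fix the coordinates outside $Q_l$, and note that the difference of two points of the corresponding section of $\{\psi_a\le x^2\}$ lies in $\{\psi_{a^{Q_l}}\le4x^2\}$. It follows that $\mathcal I(a)\le r\sum_l\mathcal I(a^{Q_l})$ and $\mathcal I(a^{Q_l})\le2\mathcal I(a)$. By \eqref{MP},
$$M(a)\asymp\sum_{l=1}^rM(a^{Q_l}),$$
with constants depending on $r$ only.

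We apply this to $Q$ and the singletons $\{p\}$, $p\le p_0$. If $p\in Q$ and $p\mid n$, then $a_n\le Lp^{-\s}a_{n/p}\le a_{n/p}$. So $a^Q$ satisfies (A$_{1/2}$) with constant $1$, and Theorem \ref{t1} gives $M(a^Q)\asymp a_1^Q+B(a^Q)$. The term $a_1^Q$ can be dropped, because $a_1^Q\le\|a\|_2\le M(a^{\{2\}})$. \cqfd

\section{Proof of Theorem \ref{t3}.}

We may ignore the primes with $w_p=0$. Uniformly in $x,w>0$,
\begin{equation}\label{geo}
\sum_{i\ge1}\min\big(x,2^{-i/2}\sqrt w\big)\asymp x\log\Big(1+\frac{\sqrt w}x\Big).
\end{equation}

\noindent{\it Proof of the lower bound.} Put $u_{p,i}=\min(x^2,2^{-i}w_p)$, with $x$ chosen as follows. If $\sum_pw_p>V$, choose $x$ so that $\sum u_{p,i}=V$. Then $\sum\sqrt{u_{p,i}}\ge V/x$, and \eqref{geo} gives $\sum\sqrt{u_{p,i}}\ge F(a)/C$. Otherwise take $x=\infty$. Then $\sum u_{p,i}\le V$ and $\sum\sqrt{u_{p,i}}\ge\sum_p\sqrt{w_p}\ge F(a)$.

Let $\gamma_{p,i}=u_{p,i}/w_p\le2^{-i}$, $\gamma_p=\sum_i\gamma_{p,i}\le1$ and $\phi(n)=\sum_p\gamma_pv_p(n)$. Then
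$$\xi_{p,i}(n)=\frac{\gamma_{p,i}\,v_p(n)}{1+\phi(n)}$$
is an allocation. By \eqref{corr}, the mean of $\phi$ for the probability weights $v_p(n)a_n^2/w_p$ is at most
$$L'\Big(\frac1V\sum_q\gamma_qw_q+\gamma_p\Big)\le2L'.$$
Jensen's inequality yields $\sum_n\xi_{p,i}(n)a_n^2\ge u_{p,i}/(1+2L')$. So $F(a)\le C(1+2L')^{1/2}B(a)$, and we conclude by Theorem \ref{t1}\,b).

\medskip
\noindent{\it Proof of the upper bound.} For any allocation, the numbers $x_{p,i}=\sum_n\xi_{p,i}(n)a_n^2$ satisfy $x_{p,i}\le2^{-i}w_p$ and $\sum x_{p,i}\le V$. For every $x>0$,
$$\sqrt{x_{p,i}}\le\frac{x_{p,i}}x+\min\big(x,2^{-i/2}\sqrt{w_p}\big).$$
Summing and using \eqref{geo}, we get $B(a)\le CF(a)$. Theorem \ref{t1}\,a) completes the proof. \cqfd

It remains to check \eqref{div}. Let $b_p=v_p(N)$. For a uniformly chosen divisor of $N$, the exponents are independent and uniform on $\{0,\ldots,b_p\}$. So $w_p=Vb_p/2$, and \eqref{corr} holds with $L'=4/3$. With $x=\sqrt V/r$,
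$$F(a)=\sqrt V\,\inf_{r>0}\Big\{r+\frac1r\sum_{p\mid N}\log\big(1+r\sqrt{b_p/2}\big)\Big\}.$$
The first term in the braces increases with $r$ and the second decreases. For $r^2=\log V+\omega\log\omega$, which is at least $\omega\log2$, the sum over $p$ is of order $\log V+\omega\log(1+r^2)\asymp r^2$. The infimum is therefore of the order of this $r$, and \eqref{div} follows.

\end{document}
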